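# A Two-Line Proof of the Frequency Update Rule behind Watermarks That Resist Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Chen, Xue and Zhang (2025) computed how one gradient step changes each frequency component of a convolutional filter. They deduced that certain components never change when the input is spatially constant. This paper proves their formula in two lines, for every real frequency. Specifically, we differentiate the conjugated output spectrum with respect to a filter weight, which takes one change of summation index, and then apply the chain rule. Additionally, we turn their approximate statement for low-frequency inputs into an explicit bound, whose order is optimal in their default setting.

## 1 Introduction

A watermark lets the owner of a neural network recognize a copy of it. The mark may be stored in the weights (Uchida et al., 2017) or in the responses to chosen inputs (Adi et al., 2018). In both cases fine-tuning may erase it, so one looks for quantities that gradient descent cannot move.

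Tang et al. (2025a) found such quantities in the spectrum of a convolutional filter. Their main result, Theorem 3.2, expresses the update of each frequency component of the filter as a weighted sum over the frequencies of the input. Their Corollary 3.3 identifies frequencies at which the update vanishes for constant inputs.

However, their proof is much longer than the statement requires. It transports gradients to the spectrum of the filter, expands the input by Fourier inversion, and rearranges a sixfold sum. A further calculation converts a step on the weights into a step on the spectrum.

In this study, we avoid these steps by changing what is differentiated. The theorem describes the loss only through its derivatives with respect to the conjugated output spectrum. We therefore take that spectrum as the intermediate variable in the chain rule. *Its derivative with respect to a weight is the conjugated input spectrum times a phase.* Summing the phases over the filter gives the theorem.

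This paper makes three contributions. (1) We give a two-line proof of the update rule with no additional hypothesis, and recover the invariance from it. (2) We prove an explicit bound for low-frequency inputs, a case that Tang et al. state informally in their Proposition 3.4. (3) We show by an example that the invariance in this case is only approximate.

## 2 Related Work

We restrict attention to derivations of the update rule and of the invariance. The closest work is Tang et al. (2025a), to whom both statements are due. Their calculation follows Tang et al. (2023), who obtained the same coupling coefficient, up to normalization, for cascaded convolutional layers. Our numbering and comparisons refer to the arXiv version of May 2025. We have not examined the proofs in the conference version (Tang et al., 2025b).

Fourier descriptions of backpropagation are older. Mathieu et al. (2014) wrote the weight gradient as a convolution of the input with the output gradient, and evaluated it by the convolution theorem. Hénaff et al. (2015) used the resulting frequency-wise formula to rescale gradients. Gunasekar et al. (2018) transferred gradient descent to the Fourier domain for linear networks with full-size filters. For a small filter, the gradient must also be cropped to the filter's support, and this couples different frequencies.

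The mechanism behind the invariance is also known. Saha et al. (2021, Section 4.2) observed that the updates of a filter lie in the span of its input patches, which gives a quick argument for constant inputs. Kunin et al. (2021) derived linear conservation laws from translation symmetries of the loss. Neither observation supplies the update rule for a general input.

In comparison, we obtain the full rule from the chain rule and the shift rule of the discrete Fourier transform (DFT). Both tools are classical, and our contribution is to notice that they suffice. Section 3.3 compares the arguments step by step.

## 3 Method

### 3.1 Preliminaries: the output spectrum as a coordinate system

This subsection fixes the setting of Tang et al. (2025a), with each pair of indices written as one letter.

Let $\Omega=\{0,\dots,M-1\}\times\{0,\dots,N-1\}$ index the feature map, and let $B=\{0,\dots,K-1\}^2$ index the filter. The input has entries $\mathbf X_x\in\mathbb R^C$, extended periodically from $\Omega$ to $\mathbb Z^2$. The filter has weights $\mathbf W_t\in\mathbb R^C$ and a bias $b\in\mathbb R$. With circular padding and stride one, the output is

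$$
Y_x=b+\sum_{t\in B}\mathbf W_t\cdot\mathbf X_{x+t},\qquad x\in\Omega. \tag{1}
$$

**Frequency components.** For $p=(u,v)\in\mathbb R^2$ and $x=(m,n)\in\mathbb Z^2$, put $e_p(x)=e^{2\pi i(um/M+vn/N)}$. For $q\in\Omega$ and $p\in\mathbb R^2$, define

$$
\mathcal F_{\mathbf X}^{(q)}=\sum_{x\in\Omega}e_{-q}(x)\mathbf X_x,\qquad
\mathcal F_{Y}^{(q)}=\sum_{x\in\Omega}e_{-q}(x)Y_x,\qquad
\mathcal F_{\mathbf W}^{(p)}=\sum_{t\in B}e_{p}(t)\mathbf W_t. \tag{2}
$$

The first two are DFTs, and the third is the revised transform of Tang et al. Since $\mathbf X$ and $Y$ are real, conjugating either of the first two sums replaces $e_{-q}$ by $e_q$.

**Derivatives of the loss.** As in the original proof, the loss is differentiable and depends on $\mathbf W$ only through $Y$. Its partial derivatives $D_q=\partial\mathit{Loss}/\partial\overline{\mathcal F}_Y^{(q)}$ are the coefficients in

$$
d\,\mathit{Loss}=\sum_{q\in\Omega}D_q\;d\overline{\mathcal F}_Y^{(q)}. \tag{3}
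$$

Let us check that this notation is well defined and agrees with theirs. With $g_x=\partial\mathit{Loss}/\partial Y_x$, Equation (3) says that $g=\sum_qD_qe_q$. The functions $e_q$, $q\in\Omega$, form the standard orthogonal Fourier basis of $\mathbb C^\Omega$, and each has squared norm $MN$. Hence there is exactly one solution, $D_q=\frac1{MN}\sum_xe_{-q}(x)g_x$. This is the value used in Appendix A.1 of Tang et al. (2025a).

### 3.2 The update rule and the invariant components

In this subsection, we state the results. One gradient step replaces $\mathbf W$ by $\mathbf W'=\mathbf W-\eta\,\partial\mathit{Loss}/\partial\mathbf W$, where $\eta>0$. Write

$$
\Delta\mathcal F_{\mathbf W}^{(p)}=\mathcal F_{\mathbf W'}^{(p)}-\mathcal F_{\mathbf W}^{(p)},\qquad A(p)=\sum_{t\in B}e_p(t).
$$

**Theorem 3.1** (**Update rule**; Theorem 3.2 of Tang et al., 2025a; proven in Appendix A.1). *For every input and every $p\in\mathbb R^2$,*

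$$
\Delta\mathcal F_{\mathbf W}^{(p)}=-\eta\sum_{q\in\Omega}A(p-q)\,\frac{\partial\mathit{Loss}}{\partial\overline{\mathcal F}_Y^{(q)}}\,\overline{\mathcal F}_{\mathbf X}^{(q)}. \tag{4}
$$

*For $p=(u,v)$ and $q=(u',v')$, the coefficient equals*

$$
A(p-q)=\frac{\sin\frac{K(u-u')\pi}{M}}{\sin\frac{(u-u')\pi}{M}}\;\frac{\sin\frac{K(v-v')\pi}{N}}{\sin\frac{(v-v')\pi}{N}}\;e^{i\pi(K-1)\left(\frac{u-u'}{M}+\frac{v-v'}{N}\right)}, \tag{5}
$$

*where a quotient $0/0$ is read as its limit.*

**Towards fine-tuning.** For a spatially constant input, only the term $q=0$ remains in (4). Every zero of $A$ then gives an invariant component.

**Corollary 3.2** (**Exact invariance**; Corollary 3.3 of Tang et al., 2025a; proven in Appendix A.2). *Suppose that at every training step $\mathcal F_{\mathbf X}^{(q)}=\mathbf 0$ for all $q\ne0$. Then $\mathcal F_{\mathbf W}^{(p)}$ is constant throughout training for every $p$ in*

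$$
S=\{(u,v)\in\mathbb R^2:\ u=jM/K\ \text{ or }\ v=jN/K\ \text{ for some } j\in\{1,\dots,K-1\}\}.
$$

The watermark of Tang et al. uses low-frequency inputs and integer frequencies. For an integer $r\ge0$, let $S_r^{\rm low}$ consist of the $q\in\Omega$ congruent modulo $(M,N)$ to a point of $\{-r,\dots,r\}^2$. Let $S'\subseteq\mathbb Z^2$ be defined like $S$, with $jM/K$ and $jN/K$ rounded to a nearest integer. Their Proposition 3.4 asserts, for $r\le 2$ and without an error term, that $\Delta\mathcal F_{\mathbf W}^{(p)}\approx\mathbf 0$ on $S'$. The next statement supplies the error term. All norms are Euclidean.

**Proposition 3.3** (**Approximate invariance**; proven in Appendix A.3). *If $\mathcal F_{\mathbf X}^{(q)}=\mathbf 0$ for all $q\notin S_r^{\rm low}$, then for every $p\in S'$,*

$$
\big\|\Delta\mathcal F_{\mathbf W}^{(p)}\big\|\le\varepsilon\cdot\eta K^2\|g\|\,\|\mathbf X\|,\qquad \varepsilon=\frac{\pi(2r+1)K}{4\min(M,N)}. \tag{6}
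$$

*For arbitrary inputs and frequencies, the inequality holds with $1$ in place of $\varepsilon$, and that constant is attained.*

Thus $\varepsilon$ compares the change of a watermark component with the largest change that any component can undergo. For a mini-batch, the right sides of (3), (4) and (6) are summed over the samples.

**Towards scaling and permutations.** The transform $\mathbf W\mapsto\mathcal F_{\mathbf W}^{(p)}$ is linear, so it commutes with scaling. It acts on each filter of a layer separately, so it commutes with reordering the filters. These two remarks prove Theorems 3.5 and 3.6 of Tang et al. (2025a).

### 3.3 Comparing the proofs

Besides the original proof, the shortest route to (4) that we know can be assembled from FFT-based backpropagation (Mathieu et al., 2014). One writes the gradient as a cross-correlation, applies the convolution theorem, inverts the DFT, crops to $B$, and transforms again.

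All three arguments use the chain rule. All three also need the Fourier basis to give $D_q$ its meaning, and a geometric sum to write $A$ in the form (5). Table 1 lists the further steps.

**Table 1.** Further steps in three derivations of Equation (4).

| Step | Tang et al. | FFT route | This paper |
|---|---|---|---|
| Differentiate with respect to the filter spectrum | yes | no | no |
| Convert a weight step into a spectral gradient step | yes | no | no |
| Write the gradient as a cross-correlation of $g$ and $\mathbf X$ | yes | yes | no |
| Invert the DFT of the input or of a product of spectra | yes | yes | no |
| Use the convolution theorem | rederived | quoted | one index shift instead |

Our proof never inverts the transform of the filter. Non-integer frequencies, which occur in $S$, therefore need no separate treatment.

### 3.4 Verifying the order of the bound

We test (6) by an exact calculation with $K=3$ and $r=1$, the default values of Tang et al.

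**Proposition 3.4** (**A low-frequency input that moves the watermark**; proven in Appendix A.4). *Let $K=3$ and $C=1$, and let $M=N$ be a multiple of $3$. There are an input with spectrum in $S_1^{\rm low}$ and a linear loss such that, at $p=(M/3,0)\in S'$,*

$$
\big|\Delta\mathcal F_{\mathbf W}^{(p)}\big|=\frac{\sin(2\pi/M)}{\sqrt3}\cdot\eta K^2\|g\|\,\|\mathbf X\|>0 .
$$

This factor is asymptotic to $2\pi/(\sqrt3M)$, while $\varepsilon=9\pi/(4M)$. In this setting, (6) is therefore asymptotically sharp within a factor of two. On a $9\times9$ feature map, the factor in the example is about $0.37$.

## 4 Conclusion

We have derived the update rule of Tang et al. from one index shift and the chain rule, by using the conjugated output spectrum as the intermediate variable. Exact invariance for constant inputs follows because roots of unity sum to zero. For low-frequency inputs, the relative change per step is $O((r+1)K/\min(M,N))$, and it need not vanish.

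## 5 Impact Statements

These results concern gradient steps on a loss that sees the filter only through its output. They should not be read as a guarantee against other ways of modifying a network.

## Appendix A. Proofs of the results

We begin with the classical geometric sum that evaluates $A$. Equation (4) does not depend on it.

**Lemma A.1.** *Let $a(\xi)=\sum_{k=0}^{K-1}e^{2\pi ik\xi}$. Then $A(u,v)=a(u/M)\,a(v/N)$, and*

$$
a(\xi)=e^{i\pi(K-1)\xi}\,\frac{\sin\pi K\xi}{\sin\pi\xi}\qquad(\xi\in\mathbb R\setminus\mathbb Z).
$$

*In particular, $a(j/K)=0$ for $j=1,\dots,K-1$.*

*Proof.* The sum over $B$ factors over its two coordinates. For $\xi\notin\mathbb Z$ we have $a(\xi)=(e^{2\pi iK\xi}-1)/(e^{2\pi i\xi}-1)$. Apply $e^{2i\phi}-1=2ie^{i\phi}\sin\phi$ to the numerator and the denominator. ∎

### A.1 Proof of Theorem 3.1

*Proof.* Differentiate $\overline{\mathcal F}_Y^{(q)}=\sum_xe_q(x)Y_x$ using (1). Since $e_q$ and $\mathbf X$ are periodic, we may substitute $y=x+t$:

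$$
\frac{\partial\overline{\mathcal F}_Y^{(q)}}{\partial\mathbf W_t}=\sum_{x\in\Omega}e_q(x)\,\mathbf X_{x+t}=\sum_{y\in\Omega}e_q(y-t)\,\mathbf X_y=e_{-q}(t)\,\overline{\mathcal F}_{\mathbf X}^{(q)}.
$$

The definition (2) and the chain rule (3) now give

$$
\Delta\mathcal F_{\mathbf W}^{(p)}=-\eta\sum_{t\in B}e_p(t)\,\frac{\partial\mathit{Loss}}{\partial\mathbf W_t}=-\eta\sum_{q\in\Omega}\underbrace{\sum_{t\in B}e_p(t)\,e_{-q}(t)}_{A(p-q)}\;D_q\,\overline{\mathcal F}_{\mathbf X}^{(q)}.
$$

This is (4). The closed form (5) follows from Lemma A.1 and the continuity of $a$. ∎

### A.2 Proof of Corollary 3.2

*Proof.* At each step, (4) reduces to $\Delta\mathcal F_{\mathbf W}^{(p)}=-\eta A(p)D_0\overline{\mathcal F}_{\mathbf X}^{(0)}$. For $p\in S$, one of the two factors of $A(p)$ is $a(j/K)=0$. ∎

### A.3 Proof of Proposition 3.3

*Proof.* Orthogonality of the Fourier basis gives $\sum_q|D_q|^2=\|g\|^2/(MN)$ and $\sum_q\|\mathcal F_{\mathbf X}^{(q)}\|^2=MN\|\mathbf X\|^2$. If the spectrum of $\mathbf X$ is supported in a nonempty set $E\subseteq\Omega$, then (4) and the Cauchy–Schwarz inequality give

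$$
\big\|\Delta\mathcal F_{\mathbf W}^{(p)}\big\|\le\eta\,\|g\|\,\|\mathbf X\|\,\max_{q\in E}|A(p-q)|. \tag{7}
$$

Since $|A|\le K^2$, this proves the bound with constant $1$. Equality holds at $p=0$ when $g$ and $\mathbf X$ are spatially constant.

Now let $p=(u,v)\in S'$ and $q=(u',v')\in S_r^{\rm low}$. By symmetry between the coordinates, assume that $|u-jM/K|\le\frac12$ for some $j\in\{1,\dots,K-1\}$. Then $(u-u')/M\equiv j/K+\delta\pmod 1$ with $|\delta|\le(2r+1)/(2M)$.

Put $\kappa=(K-1)/2$, so that $\sum_{k=0}^{K-1}|k-\kappa|=\lfloor K^2/4\rfloor$. Multiplying $a(j/K+\delta)$ by the phase $e^{-2\pi i\kappa\delta}$ and subtracting $a(j/K)=0$, we obtain

$$
|a(j/K+\delta)|=\Big|\sum_{k=0}^{K-1}e^{2\pi ijk/K}\big(e^{2\pi i(k-\kappa)\delta}-1\big)\Big|\le2\pi|\delta|\,\frac{K^2}{4}\le\varepsilon K,
$$

where we used $|e^{i\phi}-1|\le|\phi|$. Since $a$ has period $1$, this bounds the first factor of $A(p-q)$. The second factor has modulus at most $K$. Hence $|A(p-q)|\le\varepsilon K^2$, and (7) with $E=S_r^{\rm low}$ gives (6). ∎

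### A.4 Proof of Proposition 3.4

*Proof.* Put $\theta=2\pi/M$, and take

$$
\mathbf X_{(m,n)}=\sin(\theta m),\qquad g_{(m,n)}=\cos(\theta(m+1)),\qquad \mathit{Loss}=\sum_{x\in\Omega}g_xY_x.
$$

The spectrum of $\mathbf X$ is supported on $(1,0)$ and $(M-1,0)$, which lie in $S_1^{\rm low}$. Since $M\ge3$, we have $\sum_{m=0}^{M-1}e^{2i\theta m}=0$. The product-to-sum identities therefore give $\|g\|^2=\|\mathbf X\|^2=M^2/2$ and

$$
\frac{\partial\mathit{Loss}}{\partial\mathbf W_{(k,l)}}=M\sum_{m=0}^{M-1}\cos(\theta(m+1))\sin(\theta(m+k))=\frac{M^2}{2}\sin(\theta(k-1)).
$$

At $p=(M/3,0)$ we have $e_p(k,l)=\omega^k$, where $\omega=e^{2\pi i/3}$. Summing over $k,l\in\{0,1,2\}$ yields

$$
\Delta\mathcal F_{\mathbf W}^{(p)}=-\frac{3\eta M^2}{2}\,(\omega^2-1)\sin\theta .
$$

The claim follows from $|\omega^2-1|=\sqrt3$ and $K^2\|g\|\,\|\mathbf X\|=9M^2/2$. ∎
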